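\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ws}{w^{\star}}
\newcommand{\Ps}{P^{\star}}
\newcommand{\wadj}{\hat w^{\mathrm{adj}}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Coverage for\\ Conformal Prediction With Multiple Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted conformal prediction (WCP) can be calibrated on data pooled from $K$
sources. Ying, Guo, Khamaru and Hung showed that, when the source proportions
are estimated from $N$ observations and the likelihood ratio is at most $C_w$,
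the loss of coverage is $O(\sqrt{K/N})$. We give a short, self-contained proof
for the same procedure. It bounds the mean of one random variable and the mean
of its reciprocal, and then applies the Cauchy--Schwarz inequality. It needs no
split into good and bad events, no concentration inequality, and no external
theorem on estimated weights. The resulting bound, $3\sqrt{C_wK/N}$, holds for
every $N$ and all positive source proportions.
\end{abstract}

\section{Introduction}

Suppose that a regional laboratory wants prediction sets for the results of a
soil assay, and that its only labeled samples sit in an archive filled by
several other regions. It can pool the archive and reweight the samples to
resemble its own. The correct weights depend on each region's share of the
archived population, and these shares have to be estimated. How much coverage
does that estimation cost?

\citet{ying} answer this question within the WCP framework of \citet{tbcr}.
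Their Theorem~2 bounds the cost by $O(\sqrt{K/N})$. We regard it as their main
theorem: it is their one pooling guarantee with a rate, and the one for which
they write out a proof. That proof invokes a theorem of \citet{leicandes} to
reduce the problem to the $L^1$ error of the estimated likelihood ratio, and
splits this error over two events. When all the estimated proportions are
accurate, it compares the two mixture densities and computes a multinomial
variance. Otherwise, it sets a worst-case bound on the estimated ratio against
Hoeffding's inequality and a union bound.

In this paper we replace that analysis with the study of one random variable
$U$, the ratio of the true weight to the suitably scaled estimated weight at
the test point. With $M$ the indicator of miscoverage and $\eps\le C_wK/N$, we
show that
\[
  \E\Big[\frac{M-\alpha}{U}\Big]\le 0,\qquad
  \E[U]\le 1+\eps,\qquad
  \E\Big[\frac1U\Big]\le 1+3\eps .
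\]
The first inequality comes from symmetry. The other two hold because $U$ is a
convex combination of rescaled binomial counts. A positive variable satisfying
both must be near one, since $U+1/U-2=(U-1)^2/U$, and the theorem follows in one
line. Every step is proved below, including the validity of WCP itself.

\subsection*{Related work}
The closest work is \citet{ying}, to whom the model, the procedure and the rate
are due. We know of no other proof of their theorem. \citet{bt} rederive the
bound of \citet{leicandes} from a general principle. This gives another route to
the reduction, but leaves the $L^1$ error to be estimated. \citet{bb} treat
shifts that alter only the group proportions. They discuss the $\sqrt{K/N}$
scale in their Section~3.2, and obtain faster rates in that setting with weights
computed from the calibration sample. \citet{pournaderi} studies limit laws
under estimated weights, while \citet{hore} and \citet{yangjin} analyze other
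multi-source procedures.

Our tools are known, and the contribution is the way they are combined.
Proposition~\ref{prop:wcp} is the validity theorem of \citet{tbcr} written for
unnormalized weights, and we prove it with the rank inequality of
\citet{harrison}. Comparing a binomial reciprocal with inverse factorials is
classical \citep{stephan,grab}, as is computing inverse moments by integrating a
generating function \citep{chao}. The quantity $\E[U+1/U-2]$ is a
$\chi^2$-type divergence. Such divergences are used to control coverage under
shift by \citet{cauchois}, and are bounded through inverse binomial moments for
the add-one estimator by \citet{kamath}.

\section{Problem formulation}

We work in the setting of \citet{ying}. A fixed map $\Phi$ sends a covariate $X$
to a feature $Z=\Phi(X)\in\mathcal Z$. The feature has law $P_k$ in source
$k\in[K]$ and law $Q$ in the target. All domains have the same conditional law
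$P_{Y|Z}$ of the response. The test pair $(Z_0,Y_0)\sim Q\times P_{Y|Z}$ is
independent of the source data. A measurable score $s(z,y)\in\mathbb R$ and a
level $\alpha\in(0,1)$ are fixed. If $\Phi$ or $s$ is fitted on separate
training data, we condition on those data.

\subsection*{Role of the transformation $\Phi$}
\citet{ying} require $\Phi$ to be a domain-invariant sufficient transformation.
All that we use is the common law $P_{Y|Z}$ and the existence of the likelihood
ratios named in each statement. As in their hierarchical dataset and their
examples of scores, $X$ enters only through $\Phi(X)$.\footnote{This convention
is necessary. Take $\Phi$ constant, $Y$ independent of $X$, all sources at
$x=0$, the target at $x=1$, and the score equal to $x$. The prediction set is
empty once $n/(n+1)\ge1-\alpha$.}
We therefore write everything in terms of $Z$.

\section{Weighted conformal prediction with pooled sources}

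We first state the one fact about conformal prediction that we need, and then
the guarantees for pooling, numbered as in \citet{ying}. The proofs are in the
appendix.

\subsection{Weighted conformal prediction}
Given calibration pairs $(Z_i,Y_i)_{i\in[n]}$ and a weight function $v\ge0$, the
WCP set is
\begin{equation}\label{eq:set}
  \C^{v}(z)=\left\{y:\ s(z,y)\le \mathrm{Quantile}\left(1-\alpha;\
  \frac{\sum_{i=1}^n v(Z_i)\,\delta_{s(Z_i,Y_i)}+v(z)\,\delta_\infty}
       {\sum_{i=1}^n v(Z_i)+v(z)}\right)\right\},
\end{equation}
where $\mathrm{Quantile}(1-\alpha;\mu)=\inf\{t:\mu((-\infty,t])\ge1-\alpha\}$
and $\inf\emptyset=\infty$. Multiplying $v$ by a positive constant does not
change the set. All weights used below satisfy $v(Z_0)>0$ almost surely, so
$\C^v(Z_0)$ is well defined.

\begin{proposition}\label{prop:wcp}
Let the calibration pairs be i.i.d.\ from $P\times P_{Y|Z}$, where $Q\ll P$, and
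put $w=\mathrm dQ/\mathrm dP$. Let $u:\mathcal Z\to(0,\infty)$ be measurable and
bounded away from zero, and let $M=\one\{Y_0\notin\C^{w/u}(Z_0)\}$. Then
\[
  \E\left[\frac{M-\alpha}{u(Z_0)}\right]\le0 .
\]
\end{proposition}

The function $u$ is the multiplicative error in the weights. The case
$u\equiv1$ is the usual guarantee $\E[M]\le\alpha$.

\subsection{Pooled weighted conformal prediction}
Suppose first that the sources are independent and that source $k$ supplies a
fixed number $n_k$ of i.i.d.\ pairs. The $n=\sum_kn_k$ pairs are put in
uniformly random order and used for calibration.

\begin{theorem}[\citealp{ying}, Theorem 1]\label{thm:fixed}
Let $\widetilde P=\sum_k(n_k/n)P_k$, assume $Q\ll\widetilde P$, and put
$\bar w=\mathrm dQ/\mathrm d\widetilde P$. Let $L$ be the joint law of the $n$
pooled features. Then
\[
  \Prob\{Y_0\in\C^{\bar w}(Z_0)\}\ge
  1-\alpha-\mathrm d_{\mathrm{TV}}\big(L,\widetilde P^{\otimes n}\big).
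\]
The last term vanishes if $P_1=\dots=P_K$.
\end{theorem}

This is an immediate consequence of Proposition~\ref{prop:wcp}, included for
completeness. The distance can be close to one, which leads \citet{ying} to the
following model.

\paragraph{Hierarchical model for the sources}
Each observation is generated independently. It receives the source label $k$
with unknown probability $\tau_k>0$, and is then drawn from
$P_k\times P_{Y|Z}$. The data are split, independently of their values, into
parts of sizes $n$ and $N\ge1$. (In the notation of \citealp{ying},
$N=|\mathcal D^{\mathrm H}_{(2)}|$.) The first part is the calibration sample,
which is i.i.d.\ from $\Ps\times P_{Y|Z}$ with $\Ps=\sum_k\tau_kP_k$. In the
second part, let $B_k$ be the number of labels equal to $k$. Assume $Q\ll\Ps$
and define
\[
  \ws=\frac{\mathrm dQ}{\mathrm d\Ps},\qquad
  \hat\tau_k=\frac{B_k}{N},\qquad
  \beta_k=\frac{\max(\hat\tau_k,1/N)}{\sum_j\max(\hat\tau_j,1/N)},\qquad
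  \wadj=\frac{\mathrm dQ}{\mathrm d\big(\sum_k\beta_kP_k\big)} .
\]
Their prediction set is $\C^{\mathrm H}=\C^{\wadj}$.

\begin{theorem}\label{thm:main}
Let $\kappa=\sum_{k=1}^K\int\ws\,\mathrm dP_k$. For all $n$ and $N$,
\begin{equation}\label{eq:main}
  \Prob\{Y_0\in\C^{\mathrm H}(Z_0)\}\ge1-\alpha-3\sqrt{\frac{\kappa}{N}} .
\end{equation}
In particular, if $\ws\le C_w$, then $\kappa\le C_wK$ and the coverage is at
least $1-\alpha-3\sqrt{C_wK/N}$.
\end{theorem}

The last sentence is Theorem~2 of \citet{ying} with an explicit constant. For
comparison, their proof bounds the $L^1$ error of the weights by
\[
  2C_w\sqrt{\frac{K-1}{N}}
  +2KC_w\{\tau_{\max}(K+N)+1\}\,e^{-N\tau_{\min}^2/2}.
\]
Since $\tau_{\min}\le1/K$, the second term exceeds one whenever
$N\le2K^2\log(2K)$. The bound \eqref{eq:main} has no such term, and is
informative as soon as $N$ is a large multiple of $C_wK$.

\begin{remark}
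The identity $\sum_k\tau_k\int\ws\,\mathrm dP_k=1$ gives
$\kappa\le1/\tau_{\min}$. Thus the rate $N^{-1/2}$ holds even when $\ws$ is
unbounded. For equally likely sources, $\kappa=K$ for every target $Q\ll\Ps$.
\end{remark}

\section{Conclusion and future work}

The coverage of pooled WCP with estimated proportions follows from symmetry and
two moment bounds. The proportions need not all be accurate at the same time: a
rare source has a large relative error, but it carries correspondingly little
weight at the test point. Like the original theorem, our result treats the laws
$P_k$ and $Q$ as known and $\Phi$ as exactly sufficient. We do not claim that
the square-root rate is optimal. It would be of interest to know whether the
faster rates of \citet{bb} extend to this procedure.

{\small
\begin{thebibliography}{99}

\bibitem[Barber and Tibshirani(2025)]{bt}
Barber, R.~F. and Tibshirani, R.~J. (2025).
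Unifying different theories of conformal prediction. arXiv:2504.02292.

\bibitem[Bhattacharyya and Barber(2024)]{bb}
Bhattacharyya, A. and Barber, R.~F. (2024).
Group-weighted conformal prediction. arXiv:2401.17452.

\bibitem[Cauchois et~al.(2020)]{cauchois}
Cauchois, M., Gupta, S., Ali, A., and Duchi, J.~C. (2020).
Robust validation: Confident predictions even when distributions shift.
arXiv:2008.04267.

\bibitem[Chao and Strawderman(1972)]{chao}
Chao, M.~T. and Strawderman, W.~E. (1972).
Negative moments of positive random variables.
\emph{Journal of the American Statistical Association}, 67:429--431.

\bibitem[Grab and Savage(1954)]{grab}
Grab, E.~L. and Savage, I.~R. (1954).
Tables of the expected value of $1/X$ for positive Bernoulli and Poisson
variables. \emph{Journal of the American Statistical Association}, 49:169--177.

\bibitem[Harrison(2012)]{harrison}
Harrison, M.~T. (2012).
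Conservative hypothesis tests and confidence intervals using importance
sampling. \emph{Biometrika}, 99:57--69.

\bibitem[Hore et~al.(2026)]{hore}
Hore, R., Chatterjee, A., and Choudhury, S. (2026).
Multi-source conformal prediction: leveraging heterogeneity via localization.
arXiv:2609.14531.

\bibitem[Kamath et~al.(2015)]{kamath}
Kamath, S., Orlitsky, A., Pichapati, D., and Suresh, A.~T. (2015).
On learning distributions from their samples.
In \emph{Conference on Learning Theory}.

\bibitem[Lei and Cand\`es(2021)]{leicandes}
Lei, L. and Cand\`es, E.~J. (2021).
Conformal inference of counterfactuals and individual treatment effects.
\emph{Journal of the Royal Statistical Society, Series B}, 83:911--938.

\bibitem[Pournaderi(2026)]{pournaderi}
Pournaderi, M. (2026).
Weighted conformal prediction under covariate shift: process limits, estimated
weights and efficiency. arXiv:2611.20052.

\bibitem[Stephan(1945)]{stephan}
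Stephan, F.~F. (1945).
The expected value and variance of the reciprocal and other negative powers of a
positive Bernoullian variate.
\emph{Annals of Mathematical Statistics}, 16:50--61.

\bibitem[Tibshirani et~al.(2019)]{tbcr}
Tibshirani, R.~J., Barber, R.~F., Cand\`es, E.~J., and Ramdas, A. (2019).
Conformal prediction under covariate shift.
In \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Yang and Jin(2026)]{yangjin}
Yang, Y. and Jin, Y. (2026).
Multi-distribution robust conformal prediction. arXiv:2601.02998.

\bibitem[Ying et~al.(2024)]{ying}
Ying, M., Guo, W., Khamaru, K., and Hung, Y. (2024).
Uncertainty quantification with multiple sources. arXiv:2405.06479.
Theorem numbers refer to the version dated April 2026.

\end{thebibliography}
}

\appendix
\part*{Appendix}

\section{Proof of Proposition~\ref{prop:wcp}}

For $0\le i\le n$, put $S_i=s(Z_i,Y_i)$ and $W_i=w(Z_i)/u(Z_i)$, and let
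\[
  W=\sum_{j=0}^nW_j,\qquad
  M_i=\one\Big\{\sum_{j:\,S_j\ge S_i}W_j\le\alpha W\Big\}.
\]
The score $S_0$ exceeds the quantile in \eqref{eq:set} exactly when the scores
strictly below it have total weight at least $(1-\alpha)W$. Hence $M=M_0$ almost
surely.

For any values of the data, $\sum_iW_iM_i\le\alpha W$. Indeed, if some $M_i=1$,
let $\ell$ have the least score among such indices. Then
$\sum_iW_iM_i\le\sum_{j:S_j\ge S_\ell}W_j\le\alpha W$.

Let $\E'$ denote expectation when all $n+1$ pairs, including $(Z_0,Y_0)$, are
i.i.d.\ from $P\times P_{Y|Z}$. The true joint law has density $w(Z_0)$ with
respect to this one. By this change of measure, and then by symmetry,
\[
  \E\left[\frac{M_0-\alpha}{u(Z_0)}\right]
  =\E'\big[W_0(M_0-\alpha)\big]
  =\frac1{n+1}\,\E'\Big[\sum_{i=0}^nW_i(M_i-\alpha)\Big]\le0 .
\]
All terms are integrable because $1/u$ is bounded. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

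Compare the pooled sample with an i.i.d.\ sample from
$\widetilde P\times P_{Y|Z}$. In both, the responses are independent draws from
$P_{Y|Z}$ once the features are given. The conditional miscoverage given the
calibration features is therefore the same function $h:\mathcal Z^n\to[0,1]$.
Proposition~\ref{prop:wcp} with $u\equiv1$ gives
$\int h\,\mathrm d\widetilde P^{\otimes n}\le\alpha$, so
$\int h\,\mathrm dL\le\alpha+\mathrm d_{\mathrm{TV}}(L,\widetilde P^{\otimes n})$.
If all $P_k$ agree, then $L=\widetilde P^{\otimes n}$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Let $\pi_k=\tau_k\,\mathrm dP_k/\mathrm d\Ps$, with versions chosen so that
$\pi_k\ge0$ and $\sum_k\pi_k=1$ everywhere. Put $\eps=\kappa/N$ and
\[
  \lambda_k=N\tau_k,\qquad
  U_k=\frac{\max(B_k,1)}{\lambda_k},\qquad
  u(z)=\sum_k\pi_k(z)U_k,\qquad U=u(Z_0).
\]
Since $\beta_k$ is proportional to $\tau_kU_k$, the density of
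$\sum_k\beta_kP_k$ with respect to $\Ps$ is proportional to $u$. Hence $\wadj$
is proportional to $\ws/u$, and the two weights give the same prediction set.
Also $u\ge1/N$, and the counts are independent of the calibration and test
pairs. Applying Proposition~\ref{prop:wcp} given the counts and averaging, we
find that $M=\one\{Y_0\notin\C^{\mathrm H}(Z_0)\}$ satisfies
\begin{equation}\label{eq:sym}
  \E[(M-\alpha)/U]\le0 .
\end{equation}

\paragraph{Bounds on $\E[U]$ and $\E[1/U]$}
For every integer $b\ge0$,
\[
  \frac1{\max(b,1)}\le\frac{b+5}{(b+1)(b+2)}=\int_0^1(1+3t)(1-t)^b\,\mathrm dt .
\]
(The inequality reads $1\le5/2$ for $b=0$, and reduces to $2\le2b$ for $b\ge1$.)
As $B_k$ is binomial, $\E[(1-t)^{B_k}]=(1-\tau_kt)^N\le e^{-\lambda_kt}$ for
$t\in[0,1]$. Therefore
\[
  \E[U_k]\le\frac{\E[B_k]+1}{\lambda_k}=1+\frac1{\lambda_k},\qquad
  \E[1/U_k]\le\lambda_k\int_0^\infty(1+3t)e^{-\lambda_kt}\,\mathrm dt
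  =1+\frac3{\lambda_k}.
\]
Now $U=\sum_k\pi_k(Z_0)U_k$, and $1/U\le\sum_k\pi_k(Z_0)/U_k$ by convexity. The
numbers $\rho_k=\E[\pi_k(Z_0)]=\tau_k\int\ws\,\mathrm dP_k$ satisfy
$\sum_k\rho_k=1$ and $\sum_k\rho_k/\lambda_k=\eps$. Since $Z_0$ is independent
of the counts,
\begin{equation}\label{eq:mom}
  \E[U]\le1+\eps,\qquad \E[1/U]\le1+3\eps .
\end{equation}

\paragraph{Bound on the coverage gap}
Using in turn \eqref{eq:sym}, $|M-\alpha|\le1$, the Cauchy--Schwarz inequality
and \eqref{eq:mom},
\[
  \E[M]-\alpha
  \le\E\Big[(M-\alpha)\,\frac{U-1}{U}\Big]
  \le\E\Big[\frac{|U-1|}{U}\Big]
  \le\sqrt{\E\Big[\frac1U\Big]\,\E\Big[U+\frac1U-2\Big]}
  \le\sqrt{(1+3\eps)\,4\eps}.
\]
If $\eps\le1/9$, the right side is at most $3\sqrt\eps$. If $\eps>1/9$, then
\eqref{eq:main} is trivial. \qed

\begin{remark}
The last bound can be halved. Let $a=\E[M/U]/\E[1/U]$, so that $a\le\alpha$ by
\eqref{eq:sym}. Then $\E[M]-a=\E[(M-a)(U-1)/U]$ and
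$\E[(M-a)^2/U]=a(1-a)\,\E[1/U]\le\frac14\E[1/U]$. The Cauchy--Schwarz inequality
and \eqref{eq:mom} now give $\E[M]-\alpha\le\sqrt{\eps(1+3\eps)}$.
\end{remark}

\end{document}
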